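# Virtual Graphs Give Themselves Away: Bayes Optimality of iGraphMix and the Role of Its Two Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

iGraphMix trains a graph neural network on virtual nodes, whose edges are selected from two real nodes by two random masks. A virtual node can resemble a real node of a third class while carrying the wrong label, so one expects the learned classifier to be biased. We ask whether this bias depends on how the two masks are coupled, a choice that affects neither the expected adjacency matrix nor the neighbor distribution of any virtual node. On sparse contextual block models, the coupling turns out to be decisive at every depth of at least two. With independent masks and a mild degree condition, the population minimizer has $(1+o(1))$ times the Bayes error as the degree grows, although that error is exponentially small. With complementary masks, it can lose all but an arbitrarily small fraction of the error exponent. If the masks are independent only at labeled nodes, the optimal exponent survives up to a ratio of $e^2$ between connection probabilities, or $7+4\sqrt3$ when degrees are equal. Both constants are sharp.

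## 1 Introduction

*Mixup* (Zhang et al., 2018) trains on interpolated inputs and labels. This regularizes the model, but it also changes the function being learned. An interpolation of two classes may land on a third and contradict its label, which is known as *manifold intrusion* (Guo et al., 2019).

Jeong et al. (2024) brought Input Mixup to node classification with iGraphMix. They permute the labeled nodes, interpolate features and labels with weight $\lambda$, and use the adjacency matrix

$$\tilde{\mathbf A}=\mathbf M_{1-\lambda}\circ \mathbf A+\mathbf M_\lambda\circ \mathbf A'. \tag{1}$$

Here $\mathbf A'$ is the permuted matrix, and the masks keep edges with probabilities $\lambda$ and $1-\lambda$. The method looks especially exposed to intrusion, because a sampled neighborhood consists of real nodes joined by ordinary edges.

Their algorithm draws the two masks independently. An edge between unlabeled nodes occurs in both $\mathbf A$ and $\mathbf A'$, so it is sometimes lost and sometimes doubled. A neighbor of a labeled node is sometimes handed to two virtual nodes. These effects look like artifacts, and taking $\mathbf M_\lambda=\mathbf 1-\mathbf M_{1-\lambda}$ on corresponding edges, in the style of CutMix (Yun et al., 2019), would remove them. *Would that change the classifier that iGraphMix learns?*

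It would. Doubled edges and shared neighbors reveal to a two-layer network that its input was mixed. A strongly mixed node therefore passes for a real one only with exponentially small probability. Classification errors are exponentially rare too, so the outcome depends on comparing the two rates.

We make three contributions, summarized in Table 1. First, we prove that the population minimizer of iGraphMix is asymptotically Bayes optimal, including the leading constant, for any number of classes and any fixed Beta parameter. Second, we show that at fixed degree its output approaches the true posterior as the receptive field grows. Third, we show that these artifacts are needed, and we find sharp thresholds when only some are kept.

**Table 1:** Guarantees at depth $K\ge2$. The Bayes error exponent is $D$, and $R$ is the contrast (Section 3). The first row also holds under the weaker condition (3). The thresholds $e^2$ and $7+4\sqrt3$ cannot be increased.

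| Coupling | Arbitrary degrees | Equal degrees |
|---|---|---|
| iGraphMix | $(1+o(1))\times$ Bayes error if $R\le200$ | $(1+o(1))\times$ Bayes error |
| Nested | exponent $D$ if $R\le e^2$ | exponent $D$ |
| Local | exponent $D$ if $R\le e^2$ | exponent $D$ if $R\le7+4\sqrt3$ |
| Complementary | no fixed fraction of $D$ | no fixed fraction of $D$ |

## 2 Related Works

**Mixup-optimal classifiers.** Chidambaram et al. (2022) derived the unrestricted minimizer of the Mixup loss. They showed that continuous approximations to it can fail on collinear data, and gave conditions under which it fits a finite dataset. Oh & Yun (2023) studied linear classifiers on two symmetric Gaussians, where Mixup preserves the Bayes boundary and masking can distort it. Wager et al. (2016) gave conditions under which thinning a single example preserves the Bayes boundary. To our knowledge, no earlier work bounds the error of a masking-based Mixup minimizer by $(1+o(1))$ times an exponentially small Bayes error.

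The idea that recognizable mixtures cannot intrude underlies ifMixup (Guo & Mao, 2021), whose mixing is invertible. In our setting recognition is never certain, since every real input can also arise as a virtual one.

**Node classification.** GraphENS (Park et al., 2022) also samples neighbors for synthetic nodes. Jeong et al. (2024) study the generalization gap of iGraphMix, which is separate from the bias considered here. We use the contextual block model (Deshpande et al., 2018) in its local limit, following Baranwal et al. (2023). The optimal exponent, and the technique of estimating the neighbors' classes before applying an oracle test, come from community detection (Abbe & Sandon, 2015).

## 3 Preliminaries

**Block model.** Fix $k\ge2$ classes, a positive prior $\pi$, a symmetric matrix $B$ with positive entries and distinct rows, and distinct vectors $m_1,\dots,m_k$. A node of class $a$ has feature $\mathcal N(m_a,\mathbf I)$. Among $n$ nodes, those of classes $a,b$ are joined with probability $tB_{ab}/n$. Put

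$$p_a(i)=B_{ai}\pi_i,\qquad d_a=\sum_i p_a(i),\qquad R=\max_{a,b,i}\frac{p_a(i)}{p_b(i)}.$$

We call $R$ the *contrast*. The model has *equal degrees* if all $d_a$ agree. As $n\to\infty$, a node's neighborhood becomes the *real tree*, in which a node of class $a$ has $\mathrm{Poisson}(tp_a(i))$ children of class $i$.

**Graph neural networks.** The depth-$K$ *view* of a root is the featured multigraph formed by the edges having an endpoint at distance less than $K$. Features are almost surely distinct, so $K$ unrestricted message-passing layers compute exactly the functions of the view. Throughout, $K\ge2$.

A *tree view* has no cycle and no doubled edge. We write $x$ for the root feature, $\deg$ for the root degree, and $N$ for the number of edges of the view not incident to the root. Let $P_a$ be the law of a real view of class $a$, let $\eta$ be the class posterior given the view, and let $\mathrm{err}_{\rm Bayes}$ be the Bayes error.

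**Error exponent.** For nonnegative vectors, let $I(z;r)=\sum_i[z_i\log(z_i/r_i)-z_i+r_i]$ and $I_a=I(\cdot\,;p_a)$. Operations on vectors are coordinatewise, and a bare $\sum$ runs over coordinates. The Chernoff–Hellinger divergence (Abbe & Sandon, 2015) is

$$D_{ab}=\max_{0\le u\le1}\sum\big[(1-u)p_a+up_b-p_a^{1-u}p_b^u\big],\qquad D=\min_{a\ne b}D_{ab}. \tag{2}$$

*Remark 3.1 (Standard facts).* The sum in (2) is strictly concave in $u$. It equals $\min_z[(1-u)I_a+uI_b]$, attained at $z=p_a^{1-u}p_b^u$. For the maximizing $u$, this *Chernoff point* $z^*$ has $I_a(z^*)=I_b(z^*)=D_{ab}$. In particular, $\max(I_a,I_b)\ge D_{ab}$ everywhere.

Let $\mathrm{err}_*$ be the error of the oracle that sees $x$ and the vector $Z$ counting the root's neighbors by class. Given $x$ and the neighbors' classes, the view carries no further information about the root's class. Hence $\mathrm{err}_*\le\mathrm{err}_{\rm Bayes}$. Moreover, $\mathrm{err}_*=e^{-tD+o(t)}$. The Chernoff bound gives the upper estimate, and Stirling's formula on $\{|x|\le1,\ Z=\lfloor tz^*\rfloor\}$ gives the lower one.

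## 4 Our Setting: Mask Couplings

Each labeled node is a parent of two virtual nodes, so virtual nodes are linked along the cycles of the permutation. Suppose the labeled set is random, with size tending to infinity but $o(n)$. With high probability, a bounded exploration from a virtual node then neither closes its permutation cycle nor meets an unrelated labeled node. The local limit of (1) is the following object, which we take as our model.

**Definition 4.1** (Virtual chain). Fix $\alpha>0$, draw $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$, and put $\mu=1-\lambda$. Take independent real trees with roots $u_j$, $j\in\mathbb Z$, whose classes have law $\pi$. Replace the roots by nodes $v_j$, whose features and labels mix those of $u_j$ and $u_{j+1}$ with weights $\lambda$ and $\mu$. Each edge independently receives a pair $(\xi,\xi')$ with Bernoulli$(\lambda)$ and Bernoulli$(\mu)$ marginals.

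- A *top edge* joins some $u_j$ to a child. That child is attached to $v_j$ if $\xi=1$, and to $v_{j-1}$ if $\xi'=1$.
- Every other edge is *deep* and receives multiplicity $\xi+\xi'$.

The only freedom is the overlap $\omega=\Pr(\xi=\xi'=1)$. We compare four choices.

| Coupling | $\omega$ on top edges | $\omega$ on deep edges |
|---|---|---|
| iGraphMix | $\lambda\mu$ | $\lambda\mu$ |
| Nested | $\min(\lambda,\mu)$ | $0$ |
| Local | $\lambda\mu$ | $0$ |
| Complementary | $0$ | $0$ |

When $\omega=0$ we have $\xi'=1-\xi$, so the last three couplings leave deep edges untouched. All four give the same joint law to the feature, label and neighbor set of $v_0$.

## 5 Theoretical Analysis

We study the function that training targets when data and capacity are unlimited.

**Definition 5.1** (Population minimizer). Let $\tilde y$ be the label of $v_0$. Define measures on views by $W_a(A)=\mathbb E[\tilde y_a\mathbf 1\{\text{view of }v_0\in A\}]$. The expected cross-entropy and squared losses are both minimized by

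$$f_a=\frac{dW_a}{d\sum_bW_b}.$$

Put $\hat y=\arg\max_af_a$, with ties broken arbitrarily. Its error on real nodes is $\mathrm{err}=\sum_a\pi_aP_a(\hat y\ne a)$.

The mechanism behind our results is the following.

**Lemma 5.2.** *Under iGraphMix, condition on everything except whether each retained deep edge is single or double. If the view contains $\ell$ distinct deep edges, it is a tree view with probability at most $e^{-\lambda\mu\ell}$.*

Indeed, retained deep edges are doubled independently, each with probability $\lambda\mu/(1-\lambda\mu)$. A large tree view is thus strong evidence that almost no mixing occurred. The main theorem shows that the remaining mixing is harmless even on the rare views that cause errors.

**Theorem 5.3** (Bayes optimality). *Suppose that*

$$D<\bar d:=\min_{a\ne b}\frac{d_a+d_b}{2}. \tag{3}$$

*Then for all fixed $K\ge2$ and $\alpha>0$, iGraphMix satisfies*

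$$\lim_{t\to\infty}\frac{\mathrm{err}}{\mathrm{err}_{\rm Bayes}}=1.$$

*Condition (3) holds whenever the degrees are equal or $R\le200$.*

The condition controls nearly isolated nodes, whose views contain little evidence of mixing. The mechanism also operates when the degree stays bounded.

**Theorem 5.4** (Fixed degree). *Fix the model, $t$ and $\alpha$. There is a constant $C$ such that, for all $K\ge2$ and $M\ge1$, iGraphMix satisfies*

$$\mathbb E\big[\|f-\eta\|_1\,\mathbf 1\{N\ge M\}\big]\le CM^{-1/4},$$

*where the expectation is over real views.*

So on large receptive fields, the softening of the labels disappears along with the bias in the decision. The proofs are in Appendix A.

## 6 Analysis on Other Couplings

Let $E^-$ and $E^+$ be the lower and upper limits of $-t^{-1}\log\mathrm{err}$ as $t\to\infty$. By Remark 3.1, $E^-\le E^+\le D$. Both theorems below hold for all fixed $K\ge2$ and $\alpha>0$.

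**Theorem 6.1** (Complementary masks). *For every $R'>1$ and $\varepsilon>0$, there is a three-class model with equal degrees and contrast below $R'$ in which the complementary coupling has $E^+\le\varepsilon D$.*

On these same models, iGraphMix is asymptotically Bayes optimal. The gap is caused entirely by the coupling.

Under the local coupling, two shared children of one parent create a four-cycle. A parent of weight $\lambda$ contributes a given neighbor without sharing it with probability $\lambda^2$. On tree views, the mixture $\lambda p_a+\mu p_b$ is therefore replaced by $\lambda^2p_a+\mu^2p_b$. These squared weights produce the following thresholds.

**Theorem 6.2** (Local and nested masks).

1. *Both couplings have $E^-\ge D/4$ in every model.*
2. *Both have $E^-=D$ if $R\le e^2$. For every $R'>e^2$, both have $E^+<D$ in some model with contrast below $R'$.*
3. *With equal degrees, the local coupling has $E^-=D$ if $R\le7+4\sqrt3$. For every $R'>7+4\sqrt3$, it has $E^+<D$ in some equal-degree model with contrast below $R'$.*
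4. *With equal degrees, the nested coupling always has $E^-=D$.*

The proofs are in Appendix B.

## 7 Conclusion

**Summary.** Independent masks leave traces of $\lambda$ in the virtual graph. From depth two onward, these traces remove manifold intrusion from the population objective of iGraphMix, while complementary masks can lose almost the whole error exponent. In the regimes of Section 5, iGraphMix has asymptotically the same target as training without augmentation. Its benefits there must come from finite samples, limited capacity or optimization.

**Future Works.** One direction is to find the best constant in Theorem 6.2(1). Another is to let $\alpha$ grow with the receptive field, so that the prior on $\lambda$ competes with the evidence in the view.

# Appendices

Constants $c,C>0$ may change from line to line. Outside Section A.3, they depend only on the model, $K$ and $\alpha$, and $t$ is large. All sets of views are measurable.

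## A Proofs for Section 5

### A.1 Common tools

Reflecting the chain exchanges $\lambda$ and $\mu$. We may therefore assume $\mu\le1/2$. Its law $\nu$ has density $\kappa\,\mu^{\alpha-1}(1-\mu)^{\alpha-1}/\Gamma(\alpha)$ for a constant $\kappa>0$. Put $\sigma=\lambda\mu\in[\mu/2,\mu]$.

A *component* $s=(a,b,\mu)$ specifies the classes of $u_0,u_1$ and the value $\mu\in[0,1/2]$. Let $y^s$ be its label and $Q_s$ the conditional law of the chain, and hence of the view. We identify $(a,b,1/2)$ with $(b,a,1/2)$. Note that $Q_{(a,a,0)}=P_a$ on views.

**The clean event.** Call the chain *clean* if every top edge of $u_0$ and $u_1$ has $(\xi,\xi')=(1,0)$. Each edge does so with probability $\lambda-\omega\ge1-2\mu$. On this event, $v_0$ inherits exactly the children of $u_0$ and is connected to no other virtual node.

Reveal the classes of the non-root nodes. Let $S$ be the sum of $td_{\mathrm{class}(w)}$ over the nodes $w$ at distances $1,\dots,K-1$, and put $L=1+t+\deg+|x|^2$. For $s=(a,b,\mu)$ with $\mu\le1/4$, on tree views,

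$$\frac{dQ_s(\,\cdot\,,\text{clean})}{dP_a}=e^{O(\mu L)}\times\begin{cases}(1-2\sigma)^Ne^{\sigma S}&\text{for iGraphMix},\\ 1&\text{for the other couplings}.\end{cases} \tag{4}$$

To see this, multiply three factors.

- The top edges contribute $(\lambda-\omega)^{\deg}e^{-(\mu+\omega)td_b}$.
- The root feature has law $\mathcal N(\lambda m_a+\mu m_b,(1-2\sigma)\mathbf I)$ and contributes $e^{O(\mu(1+|x|^2))}$.
- Under iGraphMix, a non-root node of class $i$ has single and double child edges with intensities $(1-2\sigma)tp_i$ and $\sigma tp_i$. Seeing $\ell$ single edges and no double edge contributes $(1-2\sigma)^\ell e^{\sigma td_i}$.

In particular, $f$ is defined $P_a$-almost everywhere.

Let $\mathcal B$ be the set of tree views in which $|x|^2$ and all degrees are at most $C_1t$. By Gaussian and Poisson tails and a union bound, we can choose $C_1$ so that $P_a(\mathcal B^c)\le e^{-(D+1)t}$. On $\mathcal B$ we have $N\le Ct^K$. Put $\Sigma_a=\{s:y^s_a\le1/2\}$.

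**Lemma A.1.** *For each coupling and each $A\subset\mathcal B\cap\{\hat y\ne a\}$,*

$$P_a(A)\le Ct^{K\alpha}\sup_{s\in\Sigma_a}Q_s(A).$$

*Proof.* By splitting $A$, assume $\hat y=b$ on $A$. Then

$$0\ge W_a(A)-W_b(A)=\mathbb E_s[(y^s_a-y^s_b)Q_s(A)].$$

The coefficient $y_a^s-y_b^s$ is at least $-1$ on $\Sigma_a$ and is nonnegative elsewhere. It equals $1$ on the components $(a,a,\mu)$ with $\mu\le t^{-K}$. These have probability at least $ct^{-K\alpha}$ and satisfy $Q_s(A)\ge cP_a(A)$ by (4). ∎

**A reference classifier.** The features of the children of a class-$a$ node form a Poisson process with intensity $t\sum_ip_a(i)\mathcal N(m_i,\mathbf I)$. Gaussians with distinct means are linearly independent, so these $k$ intensities differ. Counting children in finitely many fixed regions therefore estimates the node's class with error at most $\delta=Ce^{-ct}$. This remains true if children are deleted independently with probability at most $t^{-1/2}$.

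On a tree view, apply this estimator to every neighbor of the root, and let $\hat Z$ count the results. The oracle maximizes

$$\Psi_a(Z,x)=\log\pi_a+\sum_iZ_i\log p_a(i)-td_a-\tfrac12|x-m_a|^2.$$

Define $h=\arg\max_a\Psi_a(\hat Z,x)$ and the oracle margin $\Delta_a=\Psi_a(Z,x)-\max_{b\ne a}\Psi_b(Z,x)$. The differences $\Psi_a-\Psi_b$ are $C$-Lipschitz in $(Z,x)$.

**Lemma A.2.** *For $\tau\ge0$, we have $P_a(\Delta_a\le\tau)\le e^\tau\mathrm{err}_*/\pi_a$. The error of $h$ is $(1+o(1))\mathrm{err}_*$.*

*Proof.* Let $g_b$ be the joint density of class $b$ and $(Z,x)$. On $\{\Delta_a\le\tau\}$,

$$g_a\le e^\tau\min\Big(g_a,\max_{b\ne a}g_b\Big)\le e^\tau\Big(\sum_bg_b-\max_bg_b\Big).$$

Integration proves the first claim.

If no neighbor is misestimated, $h$ agrees with the oracle. If $j\ge1$ neighbors are, then $h\ne a$ forces $\Delta_a\le Cj$. Given $(Z,x)$ with $\deg\le C_1t$, the probability of $j$ mistakes is at most $(C_1t\delta)^j$. The additional error is thus at most

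$$C\,\mathrm{err}_*\sum_{j\ge1}(Ct\delta)^j+e^{-(D+1)t}=o(\mathrm{err}_*).\qquad∎$$

**The main term.** For the rest of Appendix A, the coupling is iGraphMix. Given a small $\varepsilon$, define

$$V_a(A)=\Pr(\text{view}\in A,\ u_0\text{ has class }a,\ \mu\le\varepsilon^2),\qquad U(A)=\Pr(\text{view}\in A,\ \mu>\varepsilon^2).$$

Let $V_a^0$ be the clean part of $V_a$, and let $V=\sum_aV_a$. As measures,

$$|W_a-V_a|\le\varepsilon^2V+U. \tag{5}$$

**Lemma A.3.** *Suppose $\varepsilon^3M\ge1$. Let $A$ consist of tree views with $M\le N\le C_0M$ and $L\le\varepsilon M$. Then*

$$\frac1\kappa\int_AN^\alpha\,dV_a^0=(1+O(\varepsilon))\,\pi_aP_a(A)+O\big(M^{\alpha+1}e^{-c\varepsilon^2M}\big).$$

*The constants depend only on the model, $\alpha$ and $C_0$.*

*Proof.* Explore the nodes at distances $1,\dots,K-1$ breadth first. Read their numbers of retained children from consecutive intervals of a unit-rate Poisson process $\Pi$. Then $N=\Pi(S)$ under $P_a$, and $N=\Pi((1-\sigma)S)$ on clean tree views under $Q_s$.

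Apply the Chernoff bound to the arrival times of $\Pi$ with indices in $[M,C_0M+1]$. Since $\sigma\le\varepsilon^2$, the part of $A$ where $|S-N|>\varepsilon N$ has mass $O(Me^{-c\varepsilon^2M})$ under both laws.

On the rest of $A$, the density (4) equals $\exp(-\mu N(1+O(\varepsilon)))$. Since $\varepsilon^2N\ge1/\varepsilon$,

$$\int_0^{\varepsilon^2}e^{-\mu N(1+O(\varepsilon))}\,\nu(d\mu)=(1+O(\varepsilon))\,\kappa N^{-\alpha}.$$

Summing over the class of $u_1$ completes the proof. ∎

The factor $\kappa N^{-\alpha}$ is the same for every class, so it cancels in $f$.

### A.2 Proof of Theorem 5.3

**Step 1: small views.** We claim that for a small $\beta>0$,

$$P_a(\hat y\ne a,\ \deg\le\beta t)=o(\mathrm{err}_*).$$

By (3), we can choose $\beta$ so that a Poisson variable of mean at least $t\bar d$ is at most $\beta t$ with probability at most $e^{-(D+c)t}$. This proves the claim when $d_a\ge\bar d$.

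Otherwise $d_a$ is the smallest degree. Every $s\in\Sigma_a$ puts weight at least $1/2$ on other classes, so its root degree is Poisson with mean at least $t\bar d$. The claim then follows from Lemma A.1.

If $\deg>\beta t$, Poisson tails applied to successive generations give $N\ge M:=c_0t^K$ for some $c_0>0$, except with probability $Ce^{-ct^2}$. Put $G=\mathcal B\cap\{N\ge M\}$. The errors of $\hat y$ outside $G$ contribute $o(\mathrm{err}_*)$.

**Step 2: the remainder.** Take $\varepsilon=t^{-1/4}$. Lemma A.3 applies to all subsets of $G$, with additive error $o(\mathrm{err}_*)$.

A view in $G$ contains at most $K+1$ virtual nodes, each of degree at most $C_1t$. It therefore has at least $M/2$ deep edges. By Lemma 5.2,

$$U(G)\le e^{-\varepsilon^2M/4}\le e^{-ct^{3/2}}. \tag{6}$$

Now fix $s=(a,b,\mu)$ with $\mu\le t^{-1/2}$. Except with probability $2e^{-(D+1)t}$, both $u_0$ and $u_1$ have at most $C_1t$ children and squared feature norm at most $C_1t$. The features of $v_0$ and $u_0$ then differ by $O(1)$.

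Let $j_1$ count the top edges of $u_0,u_1$ with $(\xi,\xi')\ne(1,0)$. Let $j_2$ count the children of $u_0$ whose class is misestimated from their retained children. On $G$, the vector $\hat Z$ differs from the class counts of the children of $u_0$ by at most $2(j_1+j_2)$ in $\ell_1$. Hence $h\ne a$ forces

$$\Delta_a\le C(1+j_1+j_2),$$

where the margin is evaluated at the real node $u_0$.

Condition on the features of $u_0,u_1$ and the classes of their children. Then $j_1$ and $j_2$ are independent, and they equal $j$ with probabilities at most $(C\mu t)^j/j!$ and $(Ct\delta)^j/j!$ respectively. The variables $j_1,j_2,\Delta_a$ are all fixed by the conditioning in Lemma 5.2. Applying that lemma and Lemma A.2, and summing over $j_1\ge1$ and $j_2\ge0$, gives

$$Q_s(G,\ h\ne a,\ \text{not clean})\le C\,\mathrm{err}_*\,\mu t\,e^{C\mu t-\mu M/4}+2e^{-(D+1)t}.$$

The $\nu$-integral of the first term is $O(\mathrm{err}_*\,tM^{-\alpha-1})$. Since $t/M\to0$,

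$$\int_{G\cap\{h\ne a\}}N^\alpha\,d(V_a-V_a^0)=o(\mathrm{err}_*). \tag{7}$$

**Step 3: comparison with $h$.** On $\{\hat y=b\}$, inequality (5) gives $V_a\le V_b+2\varepsilon^2V+2U$ for every $a$. Summing over $a$ gives $V\le2kV_b+4kU$ there. Consequently,

$$V_a^0\le(1+4k\varepsilon^2)V_b+4U\quad\text{on }\{\hat y=b\}.$$

For $a\ne b$, integrate $N^\alpha$ against this inequality over $A_{ab}=G\cap\{h=a,\ \hat y=b\}$. Lemma A.3, (6), and (7) for class $b$ yield

$$\pi_aP_a(A_{ab})\le(1+O(\varepsilon))\,\pi_bP_b(A_{ab})+o(\mathrm{err}_*).$$

On $G$, the error of $\hat y$ minus that of $h$ equals $\sum_{a\ne b}[\pi_aP_a(A_{ab})-\pi_bP_b(A_{ab})]$. Also, $\sum_{a\ne b}\pi_bP_b(A_{ab})$ is at most the error of $h$. Lemma A.2 and Step 1 now give $\mathrm{err}\le(1+o(1))\mathrm{err}_*$. Since $\mathrm{err}_*\le\mathrm{err}_{\rm Bayes}\le\mathrm{err}$, the limit follows.

**Step 4: condition (3).** It suffices to show $D_{ab}<(d_a+d_b)/2$ for all $a\ne b$. For equal degrees this is immediate from (2).

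In general, write $p_b/p_a=e^{2\tau}$. The summand in (2) minus $(p_a+p_b)/2$ equals

$$\sqrt{p_ap_b}\,\big[(2u-1)\sinh\tau-e^{(2u-1)\tau}\big].$$

Since $e^w\ge ew$, this is negative whenever $\sinh(\tau)/\tau<e$. That holds for $|\tau|\le\frac12\log200$. ∎

### A.3 Proof of Theorem 5.4

Here constants may depend on $t$ but not on $K$, and we may assume $M$ is large. Take $\varepsilon=M^{-1/4}$. Let $G$ consist of the tree views with $M\le N<2M$ and $L\le M^{3/4}$. Real views violate the last condition with probability $O(e^{-cM^{3/4}})$.

A childless parent cuts the chain. Parents are independently childless with probability bounded below, and their degrees have Poisson tails. So the number of top edges in the connected component of $v_0$ has an exponential tail. Outside an event of probability $Ce^{-cM}$, a view in $G$ thus has at least $M/2$ deep edges.

The chain fails to be clean with probability $O(\mu)$. Lemma 5.2 therefore gives

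$$U(G)\le Ce^{-c\sqrt M},\qquad (V_a-V_a^0)(G)\le C\int\mu e^{-\mu M/4}\,\nu(d\mu)+Ce^{-cM}\le CM^{-\alpha-1}.$$

By (5) and Lemma A.3, the measure $\kappa^{-1}N^\alpha W_a-\pi_aP_a$ has total variation $O(M^{-1/4})$ on $G$.

Let $g$ and $g'$ be the vectors of densities of $(\kappa^{-1}N^\alpha W_a)_a$ and $(\pi_aP_a)_a$. Their normalizations are $f$ and $\eta$, so $\|g'\|_1\|f-\eta\|_1\le2\|g-g'\|_1$. Integrating gives the claimed bound on $\{M\le N<2M\}$. Summing over $M,2M,4M,\dots$ finishes the proof. ∎

## B Proofs for Section 6

Deep edges are now unchanged, and $\omega$ is the overlap on top edges. For $s=(a,b,\mu)$, put $r_s=(\lambda-\omega)p_a+(\mu-\omega)p_b$ and

$$J_s(z)=I(z;r_s)+\omega(d_a+d_b)=\sum\big[z\log(z/r_s)-z\big]+\lambda d_a+\mu d_b. \tag{8}$$

This function is jointly lower semicontinuous in $(s,z)$, and $J_{(a,b,0)}=I_a$. Let $\mathcal T$ be the set of tree views.

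### B.1 Bounds on the exponent

**Lemma B.1.** *Let $\Sigma$ be a compact set of components, and let $\Lambda<\min_\Sigma J_s(z)$. Then $z$ has a neighborhood $\mathcal U$ such that, for large $t$,*

$$\sup_{s\in\Sigma}Q_s(\mathcal T,\ \hat Z/t\in\mathcal U)\le e^{-t\Lambda}.$$

*Proof.* Let $Z'$ count, by class, the neighbors of $v_0$ attached to no other virtual node. Let $Y$ count its remaining neighbors. These are independent Poisson variables with means $tr_s$ and $t\omega(d_a+d_b)$.

Two shared children of the same parent create a four-cycle in the view. So $Y\le2$ on $\mathcal T$. Using $j!\ge(j/e)^j$,

$$Q_s(Z'=tz',\ Y\le2)\le Ct^2e^{-tJ_s(z')}.$$

The number of children of $u_0,u_1$ that are misestimated from their own children is Poisson with mean at most $Ct\delta$. For fixed $\gamma>0$, the event $\mathcal T\cap\{\|\hat Z-Z'\|_1>\gamma t\}$ therefore has probability $e^{-\Omega(t^2)}$.

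By semicontinuity and compactness, $\min_\Sigma J_s\ge\Lambda'>\Lambda$ on some $\ell_1$-ball of radius $2\gamma$ around $z$. Let $\mathcal U$ be the ball of radius $\gamma$, and sum over the polynomially many possible values of $Z'$. ∎

**Lemma B.2.** *If $\Lambda\le D$ and $\max(I_a(z),J_s(z))\ge\Lambda$ for all $a$, $z$ and $s\in\Sigma_a$, then $E^-\ge\Lambda$.*

*Proof.* Fix $a$ and $\Lambda'<\Lambda$. At each $z$, Lemma B.1 applies with $\Lambda'$ either to $\{(a,a,0)\}$ or to $\Sigma_a$. Using Lemma A.1 in the second case, we obtain a neighborhood $\mathcal U$ with

$$P_a(\mathcal B,\ \hat y\ne a,\ \hat Z/t\in\mathcal U)\le Ct^{K\alpha}e^{-t\Lambda'}.$$

Finitely many such neighborhoods cover $\{z\ge0:\|z\|_1\le C_1\}$. ∎

**Lemma B.3.** *Let $\Sigma_{ab}$ be the closure of $\{s:y^s_a>y^s_b\}$. Suppose $z>0$, and some $s^*$ with $y_b^{s^*}>y_a^{s^*}$ satisfies $J_{s^*}(z)<\min_{\Sigma_{ab}}J_s(z)$. Then $E^+\le I_a(z)$. If $z$ is the Chernoff point of a two-class model, then $E^+<D$.*

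*Proof.* Choose $J_{s^*}(z)<\Lambda'<\Lambda<\min_{\Sigma_{ab}}J_s(z)$, and take $\mathcal U$ from Lemma B.1. Let $\rho$ be the law of a view whose root feature is uniform on the unit ball and whose root has $\lfloor tz_i\rfloor$ neighbors of class $i$, with independent real subtrees.

By Stirling's formula, $P_a\ge e^{-tI_a(z)-o(t)}\rho$. Likewise, the event $\{Z'=\lfloor tz\rfloor,\ Y=0\}$ gives $Q_s\ge e^{-t\Lambda'}\rho$ for all $s$ in a fixed neighborhood of $s^*$. We shrink this neighborhood so that $y_b^s-y_a^s\ge c$ on it.

For $A=\mathcal T\cap\{\hat Z/t\in\mathcal U,\ \hat y=a\}$,

$$0\le W_a(A)-W_b(A)\le e^{-t\Lambda}-ce^{-t\Lambda'}\rho(A).$$

Thus $\rho(A)\to0$. Since $\rho(\hat Z/t\in\mathcal U)\to1$, we get $\rho(\hat y\ne a)\to1$, and hence $E^+\le I_a(z)$.

By semicontinuity, the hypothesis is open in $z$. Moving slightly from the Chernoff point toward $p_a$ preserves it and, by convexity, makes $I_a<D$. ∎

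### B.2 Proof of Theorem 6.1

Take $\pi$ uniform, $v=(1,0,-1)$, $w=(1,-2,1)$, and

$$B=\mathbf 1\mathbf 1^\top+\gamma vv^\top+\tau ww^\top.$$

All degrees equal $1$. For small $\gamma,\tau>0$, the contrast is below $R'$ and $p_1,p_2,p_3$ are affinely independent.

Put $z=(p_1+p_3)/2$. Since $\omega=0$, the component $s^*=(1,3,1/2)$ has $J_{s^*}(z)=0$. For $s\in\Sigma_{21}$, the vector $r_s$ lies on $[p_2,p_1]\cup[p_2,p_3]$, a compact set avoiding $z$.

Lemma B.3 gives $E^+\le I_2(z)$. Since $z-p_2=\tau w$, this is $O(\tau^2)$. As $\tau\to0$ with $\gamma$ fixed, $D$ has a positive limit. ∎

### B.3 Proof of Theorem 6.2

For $s=(b,b',\mu)$, the local coupling has $r_s=\lambda^2p_b+\mu^2p_{b'}$. The nested coupling has the smaller vector $r_s=(2\lambda-1)p_b$, and hence a larger $J_s$ by (8). Lower bounds obtained through Lemma B.2 for the local coupling thus apply to both.

**Part 1.** Let $H_{ab}=\frac12\sum(\sqrt{p_a}-\sqrt{p_b})^2$, which is the sum in (2) at $u=1/2$. Concavity gives $H_{ab}\ge D_{ab}/2$ for $a\neq b$. Minimizing over $z$ and using $\sqrt{r_s}\le\lambda\sqrt{p_b}+\mu\sqrt{p_{b'}}$,

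$$\frac{I_a+J_s}2\ge\sum\Big[\frac{p_a+\lambda p_b+\mu p_{b'}}2-\sqrt{p_ar_s}\Big]\ge\lambda H_{ab}+\mu H_{ab'}.$$

For $s\in\Sigma_a$, classes other than $a$ have total weight at least $1/2$. The right side is then at least $D/4$, and Lemma B.2 applies.

**Part 4.** Each $s\in\Sigma_a$ can be written as $(b,b',\mu)$ with $b\ne a$. Equal degrees and $r_s\le p_b$ give $J_s\ge I_b$. Hence $\max(I_a,J_s)\ge D$.

**Optimality in Parts 2 and 3.** Consider the local coupling. Suppose there is a continuous $w:[0,1/2]\to[0,1]$ with $w(0)=1$ such that

$$J_{(b,b',\mu)}\ge w(\mu)I_b+(1-w(\mu))I_{b'}\quad\text{for all }b,b',\mu. \tag{9}$$

We show that $\max(I_a,J_s)\ge D$ for $s\in\Sigma_a$. If neither parent has class $a$, this follows from $J_s\ge\min(I_b,I_{b'})$. Otherwise $s=(b,a,\mu)$ with $b\ne a$. Let $u$ attain the maximum in (2).

- If $w=w(\mu)\ge u$, then
$$\max(I_a,J_s)\ge(1-u/w)I_a+(u/w)J_s\ge(1-u)I_a+uI_b\ge D.$$
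- If $w(\mu)<u$, choose $\mu'<\mu$ with $w(\mu')=u$. By (8) and (9),
$$J_s\ge\lambda\mu(d_a+d_b)\ge\mu'(1-\mu')(d_a+d_b)=\min_zJ_{(b,a,\mu')}(z)\ge D.$$

It remains to establish (9). If $w=\lambda$ or the degrees are equal, (8) shows that it follows from

$$\lambda^2\varrho+\mu^2\le\varrho^{\,w}\qquad(1/R\le\varrho\le R). \tag{10}$$

The logarithm of the left side is convex in $\log\varrho$, so only the two endpoints need checking.

For $R=e^2$, take $w=\lambda$. At $\varrho=e^2$, inequality (10) rearranges to

$$1+e^{-2}\le\frac{e^{-2\mu}-1+2\mu}{\mu^2}=4\int_0^1(1-\tau)e^{-2\mu\tau}\,d\tau.$$

The right side decreases in $\mu$, and equality holds at $\mu=1$. So the inequality holds on all of $(0,1]$. Exchanging $\lambda$ and $\mu$ gives the endpoint $e^{-2}$.

For equal degrees and $R=7+4\sqrt3$, define $w$ by $R^w=\lambda^2R+\mu^2\in[1,R]$. The remaining endpoint requires $\Phi_R(\sigma)\le1$, where

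$$\Phi_R(\sigma)=(\lambda^2R+\mu^2)(\lambda^2/R+\mu^2)=(1-2\sigma)^2+(R+R^{-1}-2)\sigma^2.$$

Here $R+R^{-1}=14$, so $\Phi_R(\sigma)=1-4\sigma+16\sigma^2\le1$ for $\sigma\le1/4$.

**Sharpness in Part 2.** Let $e^2<R\le9$. Take two equally likely classes with $p_2=(R,1)$ and $p_1=Rp_2$. The Chernoff point is $z^*=\zeta p_2$, where $\zeta=(R-1)/\log R$.

A component with one parent of each class and weight $\theta$ on class 1 has $r_s=gp_2$. For both couplings, the scalar $g$ satisfies $(2\theta-1)R\le g\le\theta^2R+(1-\theta)^2$. By (8),

$$J_s(z^*)=D+\zeta d_2\log(R^\theta/g).$$

For $\theta\le1/2$,

$$g\le1-2\theta+10\theta^2\le1+2\theta+2\theta^2\le R^\theta.$$

Components with both parents in class 2 have $J_s\ge I_2$. Thus $J_s(z^*)\ge D$ on $\Sigma_{21}$.

For $\theta=1-\mu$ with $\mu>0$ small, we have $R^\theta/g\le R^{-\mu}/(1-2\mu)<1$, because $\log R>2$. Lemma B.3 gives $E^+<D$.

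**Sharpness in Part 3.** Take $p_1=(1-q,q)$, $p_2=(q',1-q')$ and $\pi\propto(q',q)$, which makes $B$ symmetric. With $\theta$ as above, $J_s(z^*)$ equals a constant minus

$$F(\theta)=\sum z^*\log\big(\theta^2p_1+(1-\theta)^2p_2\big).$$

Components with both parents in class $a$ have $J_s\ge I_a$, and $I_1,I_2$ correspond to $\theta=1,0$. By Lemma B.3, it therefore suffices that $F$ have a unique maximizer on $[0,1]$, different from $1/2$.

Start with $q=q'=1/(R+1)$, where $7+4\sqrt3<R<R'$. Up to an additive constant, $F$ is a positive multiple of $\log\Phi_R(\theta(1-\theta))$. The function $\Phi_R$ is convex, with $\Phi_R(1/4)>1=\Phi_R(0)$. Its unique maximum on $[0,1/4]$ is therefore at $1/4$, where its derivative is positive. Hence $F$ has a unique, nondegenerate maximum at $1/2$.

Now perturb $q$ slightly. The function $F$ changes continuously in $C^2[0,1]$, so its maximizer stays unique. Put $\ell_1=\log\frac{1-q}{q'}$ and $\ell_2=\log\frac{1-q'}{q}$, which are positive and distinct. The identity $I_1(z^*)=I_2(z^*)$ says that $z_1^*\ell_1=z_2^*\ell_2$. Since $\tanh(\ell/2)/\ell$ is strictly decreasing for $\ell>0$,

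$$F'(1/2)=4\big[z_1^*\tanh(\ell_1/2)-z_2^*\tanh(\ell_2/2)\big]\ne0.$$

So the maximizer is not $1/2$. ∎

## C Further Discussions

Our results concern population minimizers over unrestricted message-passing networks. They do not show that a particular trained GCN detects doubled edges or four-cycles, and we report no experiments. The constants deteriorate as $\alpha$ grows, so the large values favored in the experiments of Jeong et al. (2024) may need very large receptive fields. We assume a vanishing fraction of labeled nodes and one pair of coins per undirected edge. Implementations that mask the two directions separately are not covered.
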